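# Online Learning under Time-Averaged Constraints without Polyhedral Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on an online decision often depend on the running average of an opponent's play. For this setting, the CVV-Pro algorithm of Kolev, Martius and Muehlebach has $\mathcal O(\sqrt T)$ regret against the final feasible set and $\mathcal O(1/\sqrt t)$ violation in round $t$, provided that the feasible sets satisfy a polyhedral containment condition. We determine what is possible without that condition. Every game has a unique smallest attainable benchmark, given by a variational formula. In a known game it is attained at the same two rates, so the optimal regret is either $\mathcal O(\sqrt T)$ or linear. With shared resources, it is linear as soon as the coupling between the players affects a best-response value. With only a violation oracle and violation $\mathcal O(t^{-a})$, where $a\le1/2$, the optimal dimension-free excess of a deterministic learner over the benchmark has order $T^{\max\{(1+a)/2,\,2a\}}$. A retuned CVV-Pro attains this rate.

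## 1 Introduction

A learner that shares a resource must leave room for what the other users consume on average. Its feasible set therefore moves slowly and is partly controlled by others. Kolev et al. (2023) proposed a symmetric objective for such problems: each decision should approximately satisfy the current averaged constraint, and the learner is compared with the best decision that satisfies the final one. We study the limits of this objective in the following model.

Write $\triangle_d$ for the probability simplex, $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.1 (Game).** The decision set $\mathcal X\subset\mathbb R^n$ is compact and convex. Each opponent action $j\in\{1,\dots,d\}$ has a continuous convex cost $f^j:\mathcal X\to[0,1]$ and a continuous concave constraint $g^j:\mathcal X\to[-1,1]^m$. Put
$$f(x,Y)=\sum_jY_jf^j(x),\qquad g(x,Y)=\sum_jY_jg^j(x),\qquad \mathcal C(Y)=\{x\in\mathcal X: g(x,Y)\ge0\}.$$
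The set $\mathcal C(Y)$ is non-empty for every $Y\in\mathbb R^d_+$.

**Assumption 1.2 (Interaction protocol).** In round $t$, the learner chooses $x_t\in\mathcal X$ and the opponent then chooses $y_t\in\triangle_d$. With $Y_t=y_1+\dots+y_t$, the cost, constraint and violation are
$$f_t=f(\cdot,y_t),\qquad g_t=g(\cdot,Y_t/t),\qquad \nu_t=\max_i\,[-g_{t,i}(x_t)]_+ .$$

The regret of Kolev et al. is $\sum_{t\le T}f_t(x_t)-\Phi_0(Y_T)$, where
$$L(Y,y)=\min_{x\in\mathcal C(Y)}f(x,y),\qquad \Phi_0(Y)=L(Y,Y).$$

Their analysis restricts the environment in two ways. The first is slow variation, which holds here because $\|g_t-g_{t-1}\|_\infty\le2/t$. The second is *polyhedral containment*: once $g_{s,i}(x_s)\le0$, all later feasible sets must lie in the half-space $\nabla g_{s,i}(x_s)^\top(x-x_s)\ge0$. This condition depends on the learner's own trajectory, and an opponent can break it simply by releasing a resource. We drop it.

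The central object is the following benchmark. A *schedule* for $Y\in\mathbb R^d_+$ is a Lipschitz path $\gamma:[0,|Y|]\to\mathbb R_+^d$ from $0$ to $Y$ with $\dot\gamma\in\triangle_d$ almost everywhere. Define
$$\Phi(Y)=\sup_{\gamma}\int_0^{|Y|}L(\gamma(s),\dot\gamma(s))\,ds,\qquad \kappa=\sup_{q\in\triangle_d}\big[\Phi(q)-\Phi_0(q)\big].\tag{1}$$
Thus $\Phi(Y)$ is the cost of feasible best responses when the opponent's actions arrive in the worst fractional order.

### 1.1 Related Work

The closest work is by Kolev et al. (2023), who build on the velocity constraints of Muehlebach and Jordan (2022). They explain why containment helps, but prove no lower bound without it. Hutchinson and Alizadeh (2025) obtain exact feasibility for a fixed constraint. Neely and Yu (2017), Sinha and Vaze (2024), and Sarkar and Chakrabartty (2026) allow adversarial constraints, but their comparator must satisfy all of them.

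A second line of work constrains the sum $\sum_t g(x_t,y_t)$. In that model, Mannor et al. (2009) show by example that the best value in hindsight can be unattainable, and prove that its convex-hull relaxation is attainable. Mannor et al. (2014) study better target functions of the opponent's empirical play, and we adopt this viewpoint. Other relaxations use windows or pacing (Liakopoulos et al., 2019; Braverman et al., 2025), or a fraction of the optimum (Castiglioni et al., 2022). These guarantees do not control $g_t(x_t)$. Indeed, Example 2.5 shows that the convex-hull relaxation is unattainable here.

We use several existing techniques. Random smoothing goes back to Hannan (1957) and Kalai and Vempala (2005); see also Abernethy et al. (2014). In our case the potential need not be concave or globally Lipschitz. Formulas like (1) describe limit shapes in last-passage percolation (Calder, 2015). Section 3 uses blockwise comparison (Besbes et al., 2015), orthogonal costs (Abernethy et al., 2008) and a resisting oracle (Nemirovski and Yudin, 1983).

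### 1.2 Main Contributions

1. We show that $\Phi$ is the smallest attainable benchmark and that the optimal regret is $\kappa T+o(T)$. In a known game, $\Phi$ is attained with excess $2\sqrt{dT}$ and violation $2\sqrt{d/t}$, without smoothness or Slater's condition.

2. We find the exact dimension-free exponents for deterministic learners that see only violated constraints. At the feasibility rate $1/\sqrt t$, the worst-case excess is linear even against $\Phi$. At every slower polynomial rate it is sublinear, and a retuned CVV-Pro is optimal.

3. We characterize the games with shared resources that admit sublinear regret. If the coupling changes a best-response value by $\Gamma$, then $\kappa\ge\Gamma^3/2000$, and the exponent $3$ is sharp. With probability tending to one as the number of actions grows, this applies to the random games of Kolev et al.

### 1.3 Outline

Section 2 treats known games, Section 3 the violation oracle, and Section 4 shared resources. The appendices contain the remaining proofs.

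## 2 Online Learning in a Known Game

### 2.1 Structural Result

In this section the learner knows the game and observes $y_t$ after playing.

**Theorem 2.1 (Structural).** Algorithm 1 below satisfies, against every opponent and for all $T,t\ge1$:

- **(cost)** $\ \sum_{t\le T}f_t(x_t)\le\Phi(Y_T)+2\sqrt{dT}$;
- **(feasibility)** $\ \nu_t\le2\sqrt{d/t}$.

Conversely, let $q\in\triangle_d$ and $\delta>0$. There is $\Lambda<\infty$ such that, for every $T$, some sequence $y_1,\dots,y_T$ with $Y_T=Tq$ forces all $x_1,\dots,x_T\in\mathcal X$ to satisfy

- **(lower bound)** $\ \sum_{t\le T}f_t(x_t)+\Lambda\sum_{t\le T}\nu_t\ge\Phi(Y_T)-\delta T-2\Lambda(1+\ln T)$.

Call a learner *asymptotically feasible* if $\sum_{t\le T}\nu_t=o(T)$ uniformly over opponents. Call $\psi:\triangle_d\to\mathbb R$ *attainable* if such a learner guarantees cost at most $T\psi(Y_T/T)+o(T)$, again uniformly. The theorem immediately gives the following.

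**Corollary 2.2.** A function $\psi$ is attainable if and only if $\psi\ge\Phi$ on $\triangle_d$. Every asymptotically feasible learner has worst-case regret at least $\kappa T-o(T)$, and Algorithm 1 has regret at most $\kappa T+2\sqrt{dT}$.

The lower bound holds for every decision sequence, so it covers randomized learners. It also covers bounded iterates that satisfy ball or simplex constraints only approximately: enlarge $\mathcal X$, include those constraints in $g$, and rescale.

### 2.2 Key Geometric Property

For $J\subseteq\{1,\dots,d\}$, let $F_J$ be the set of $Y\in\mathbb R^d_+$ with support $J$. Call $Y\in F_J$ *regular* if the restriction of $\Phi$ to $F_J$ is differentiable at $Y$. The origin counts as regular.

**Claim 2.3.** The function $L$ is lower semicontinuous. The function $\Phi$ is positively homogeneous, nondecreasing and locally Lipschitz on each $F_J$. Moreover, $\Phi_0(Y)\le\Phi(Y)\le|Y|$ and
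$$\Phi(Y+\Delta)\ge\Phi(Y)+\int_0^1L(Y+r\Delta,\Delta)\,dr\qquad(Y,\Delta\in\mathbb R^d_+).\tag{2}$$

*Proof.* If $(Y_k,y_k)\to(Y,y)$, every limit point of the minimizers defining $L(Y_k,y_k)$ lies in $\mathcal C(Y)$. This gives lower semicontinuity.

Rescaling schedules gives homogeneity, the straight schedule gives $\Phi\ge\Phi_0$, and $L\le1$ gives $\Phi(Y)\le|Y|$. Appending a segment to a schedule gives (2), and hence monotonicity.

Finally, suppose the nonzero coordinates of $Y,Y'\in F_J$ are at least $c>0$. Then $Y'\le(1+|Y'-Y|/c)Y$, so $\Phi(Y')-\Phi(Y)\le|Y|\,|Y'-Y|/c$. ∎

The best response in (1) knows the opponent's next action. The next lemma shows that, at a regular point, a single feasible decision works for all actions in the support.

**Lemma 2.4 (Main).** There is a Borel map $\xi$ with $\xi(Y)\in\mathcal C(Y)$ for all $Y\in\mathbb R^d_+$, such that $f^j(\xi(Y))\le\partial_j\Phi(Y)$ whenever $Y\in F_J$ is regular and $j\in J$.

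*Proof.* Let $Y\in F_J$ be regular and nonzero, and let $y\in\triangle_d$ be supported in $J$. Apply (2) with $\Delta=hy$ and let $h\downarrow0$. Lower semicontinuity gives $\nabla\Phi(Y)^\top y\ge L(Y,y)$. Hence
$$\max_y\ \min_{x\in\mathcal C(Y)}\ \sum_{j\in J}y_j\big[f^j(x)-\partial_j\Phi(Y)\big]\le0 .$$
The expression is continuous, convex in $x$ and linear in $y$, and both sets are compact and convex. By the minimax theorem, some $x\in\mathcal C(Y)$ makes every bracket nonpositive.

For each $Y$, let $\xi(Y)$ be the point of least norm in $\mathcal X$ that satisfies the required inequalities. Let $P(x)\ge0$ be the largest violation of these inequalities. Then $\xi(Y)$ is the limit, as $k\to\infty$, of the unique minimizer of $\|x\|^2+kP(x)$ over $\mathcal X$. This minimizer depends continuously on the data of the inequalities. Since the regular set and the gradient are Borel, so is $\xi$. ∎

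### 2.3 Smoothing in Square-Root Coordinates

**Algorithm 1.** Let $U$ be uniform on $[0,1]^d$ and define $Z(Y,U)_j=(\sqrt{Y_j}-U_j)_+^2$. In round $t$, play
$$x_t=\mathbb E_U\,\xi\big(Z(Y_{t-1},U)\big).$$

The perturbation only decreases $Y$, so monotonicity of $\Phi$ can replace a Lipschitz bound. Since $0\le Y_j-Z_j\le2U_j\sqrt{Y_j}$, we have
$$\mathbb E\,|Y-Z(Y,U)|\le\sum_j\sqrt{Y_j}\le\sqrt{d\,|Y|}.\tag{3}$$

### 2.4 Proof of Theorem 2.1

**Feasibility.** Put $Z=Z(Y_{t-1},U)$. Concavity, the inequality $g(\xi(Z),Z)\ge0$ and (3) give
$$t\,g_{t,i}(x_t)\ge\mathbb E\,g_i(\xi(Z),Y_t)\ge-\mathbb E|Y_t-Z|\ge-1-\sqrt{dt}\ge-2\sqrt{dt}.$$

**Cost.** Let $Y(s)$ interpolate $Y_0=0,Y_1,\dots,Y_T$ linearly, and put $Z(s)=Z(Y(s),U)$. This path is Lipschitz, with $0\le\dot Z\le\dot Y$.

Fix a non-integer $s$. Given its support $J$, the vector $Z(s)$ has a density on $F_J$, so it is almost surely regular by Rademacher's theorem. Almost surely also $U_j\ne\sqrt{Y_j(s)}$ for all $j$, in which case the support of $Z$ is constant near $s$. By Lemma 2.4 and Fubini's theorem, for almost every $U$ and almost every $s$,
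$$f(\xi(Z),\dot Y)\le f(\xi(Z),\dot Z)+|\dot Y-\dot Z|\le\frac d{ds}\Phi(Z)+|\dot Y-\dot Z|.$$
The function $s\mapsto\Phi(Z(s))$ is nondecreasing, so its derivative integrates to at most $\Phi(Z(T))\le\Phi(Y_T)$. The last term integrates to $|Y_T-Z(T)|$. By (3),
$$\int_0^T\mathbb E\,f(\xi(Z(s)),\dot Y(s))\,ds\le\Phi(Y_T)+\sqrt{dT}.\tag{4}$$

For $s\in(t-1,t)$, the vectors $\sqrt{Y(s)}-U$ and $\sqrt{Y_{t-1}}-U$ are uniform on translated unit cubes. Their total variation distance is at most
$$\omega_t=\sum_j\big(\sqrt{Y_{t,j}}-\sqrt{Y_{t-1,j}}\big).$$
Jensen's inequality and $0\le f_t\le1$ therefore give $f_t(x_t)\le\mathbb E\,f(\xi(Z(s)),y_t)+\omega_t$. Integrate over $s$ and sum over $t$. The cost bound follows from (4), because $\sum_t\omega_t=\sum_j\sqrt{Y_{T,j}}\le\sqrt{dT}$.

**Lower bound.** For $p\in\triangle_d$, put
$$\nu(x,p)=\max_i[-g_i(x,p)]_+,\qquad L_\Lambda(p,y)=\min_{x\in\mathcal X}\big[f(x,y)+\Lambda\nu(x,p)\big].$$
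By compactness, $L_\Lambda\uparrow L$ as $\Lambda\to\infty$. By monotone convergence, there are a schedule $\gamma$ for $q$ and a finite $\Lambda$ with
$$\int_0^1L_\Lambda(\gamma(s)/s,\dot\gamma(s))\,ds\ge\Phi(q)-\delta .$$
Now put $Y(s)=T\gamma(s/T)$ and $y_t=Y(t)-Y(t-1)$. For $s\in(t-1,t]$ we have $|Y(s)/s-Y_t/t|\le2/t$. Since $\nu(x,\cdot)$ is 1-Lipschitz for $|\cdot|$, every $x_t\in\mathcal X$ satisfies
$$f_t(x_t)+\Lambda\nu_t\ge\int_{t-1}^tL_\Lambda\big(Y(s)/s,\dot Y(s)\big)\,ds-\frac{2\Lambda}t .$$
Summing over $t$ completes the proof. ∎

### 2.5 Consequences

**Example 2.5.** Let $\mathcal X=[0,1]$, $f^j(x)=x$ and $g^j(x)=x-j$ for $j\in\{0,1\}$. Identify a mixed action with the frequency $q$ of action $1$. Along a schedule for $q$, the integrand in (1) is the running frequency of action $1$. This is at most $\min\{1,q/s\}$, with equality when action $1$ comes first. Hence
$$\Phi_0(q)=q,\qquad\Phi(q)=q+q\ln(1/q),$$
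and the optimal regret is $T/e+o(T)$. As $\Phi_0$ is linear, its concave envelope is also unattainable.

The next two propositions are proved in Appendix B. The first shows that the rates in Theorem 2.1 cannot be improved as functions of time.

**Proposition 2.6.** There is a game with $n=1$, $d=2$ and $\kappa=0$ in which every learner has worst-case regret $\Omega(\sqrt T)$. In the same game, a guarantee $\nu_t=o(1/\sqrt t)$ forces regret $\omega(\sqrt T)$.

The second concerns a single constraint. If the symmetric benchmark is attainable, then almost everywhere that the constraint matters, it equals the classical benchmark whose comparator is feasible in every round.

**Proposition 2.7.** Suppose $m=1$ and $\kappa=0$. For almost every $Y\in\mathbb R^d_+$, either $\Phi_0(Y)=\min_{x\in\mathcal X}f(x,Y)$, or $\Phi_0(Y)$ is attained at a point $x$ with $g^j(x)=0$ for all $j$.

## 3 Online Learning with the Constraint Violation Oracle

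### 3.1 Problem Formulation

Algorithm 1 needs the whole game, and its bounds grow with $d$. We now use the feedback of Kolev et al. and ask for bounds that are independent of $n$, $m$ and $d$.

Call a game *smooth* if $\mathcal X$ is the Euclidean unit ball $\mathcal B$, all $f^j$ and $g^j_i$ are differentiable and 1-Lipschitz, and all $\nabla g^j_i$ are 1-Lipschitz. An *oracle learner* is deterministic and initially knows only $n$ and $m$. After round $t$ it sees $f_t(x_t)$ and $\nabla f_t(x_t)$, together with $g_{t,i}(x_t)$ and $\nabla g_{t,i}(x_t)$ for every $i$ with $g_{t,i}(x_t)\le0$.

### 3.2 Velocity Projection with Relaxed Constraints

The following algorithm is CVV-Pro with a slack in the constraints, different step sizes, and the ball enforced exactly.

**Algorithm 2.** Given $a\in(0,1/2]$, put $b=\max\{a,(1-a)/2\}$, $\eta_t=t^{-b}$ and $\hat g_{t,i}=g_{t,i}+2t^{-a}$. Start at $x_1=0$. In round $t$:

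1. **Play** $x_t$ and let $I_t=\{i:\hat g_{t,i}(x_t)\le0\}$.
2. **Construct** $V_t=\{v:\ x_t+\eta_tv\in\mathcal B,\ \ \nabla g_{t,i}(x_t)^\top v\ge-\hat g_{t,i}(x_t)\ \ \forall i\in I_t\}$.
3. **Project** $-\nabla f_t(x_t)$ onto $V_t$ to obtain $v_t$.
4. **Update** $x_{t+1}=x_t+\eta_tv_t$.

### 3.3 Optimal Rates

**Theorem 3.1 (Violation Oracle).** Let $a\in(0,1/2]$ and $\rho=\max\{(1+a)/2,\,2a\}$. In every smooth game, Algorithm 2 satisfies for all $T,t\ge1$:

- **(cost)** $\ \sum_{t\le T}f_t(x_t)\le\Phi(Y_T)+\frac7aT^\rho$;
- **(feasibility)** $\ \nu_t\le17t^{-a}$.

Conversely, suppose an oracle learner guarantees $\nu_t\le Ct^{-a}$ in every smooth game, where $C>0$. There is $c=c(a,C)>0$ such that, for every large $T$, some smooth game with affine functions and $n,m,d=\mathcal O(T)$ has a play with

- **(lower bound)** $\ \sum_{t\le T}f_t(x_t)\ge\Phi(Y_T)+cT^\rho$.

For example, violation $t^{-1/3}$ costs $\Theta(T^{2/3})$ and violation $t^{-1/2}$ costs $\Theta(T)$. The upper bounds are proved in Appendix A.

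### 3.4 Proof of the Lower Bound

We make the running average act as a clock. In each of $K$ time windows, the constraints force a payment that can be offset by moving in one particular direction. At any clock reading only one payment is due, so the best responses in (1) can always offset it. The learner cannot find or reach the required direction in time.

**Parameters.** Put
$$B=\lceil2TC(T/2)^{-a}\rceil,\qquad\epsilon=\frac B{2T},\qquad K=\Big\lfloor\frac T{128B}\Big\rfloor .$$
Then $B=\Theta(T^{1-a})$, $K=\Theta(T^a)$, and $\nu_t\le\epsilon$ for $t\ge T/2$. Take $T$ so large that $K\ge1$, which gives $\epsilon\le1/256$. For $k\le K$, define
$$t_k=\lceil T/2\rceil+32B(k-1),\qquad\theta_k=\frac{t_k}{2T},\qquad W_k=\{t_k+1,\dots,t_k+N\},$$
where $N\le B$ is chosen below. The windows $W_k$ are disjoint subsets of $(T/2,T]$. The numbers $\theta_k\in[1/4,1/2]$ have spacing $32\epsilon$.

**Constraints.** There are $d=T$ actions, and action $t$ is played in round $t$. Write $x=(z,\lambda,w)\in\mathbb R^K\times\mathbb R^K\times\mathbb R^{2T}$. With $\tau_t=(2t-1)/(2T)$, let
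$$g^t_k(x)=8\epsilon\big(z_k-\tfrac12\big)+\lambda_k(\tau_t-\theta_k)\quad(k\le K),\qquad g^t_{K+1}\equiv1 .$$
These functions are 1-Lipschitz and map $\mathcal B$ into $[-1,1]$.

The average of $\tau_1,\dots,\tau_t$ is $t/(2T)$. For $t\in W_k$, it is within $\epsilon$ of $\theta_k$. Since $|\lambda_{t,k}|\le1$ and $\nu_t\le\epsilon$, the learner must play
$$z_{t,k}\ge1/4\qquad(t\in W_k).\tag{5}$$

**Costs.** Outside the windows, let $f^t\equiv1/2$. For $t\in W_k$, let
$$f^t(x)=\tfrac12+\tfrac14\big(\delta z_k-c_t^\top w\big).$$
Here $\delta\in(0,1]$, and we will choose unit vectors $c_t$ and $u_1,\dots,u_K$ such that
$$c_t^\top u_l=\delta\,\mathbf 1\{l=k\}\qquad(t\in W_k).\tag{6}$$

**Claim 3.2.** Under (6), all feasible sets are non-empty and $\Phi(Y_T)\le T/2$.

*Proof.* Given $q\in\triangle_T$, put $\tau=\sum_tq_t\tau_t$ and let $\theta_l$ be nearest to $\tau$. For $k\ne l$ we have $|\tau-\theta_k|\ge16\epsilon|k-l|$. Set
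$$z=e_l/2,\qquad w=u_l/2,\qquad\lambda_l=0,\qquad\lambda_k=\frac{4\epsilon}{\tau-\theta_k}\quad(k\ne l).$$
Then $\|\lambda\|^2\le\frac18\sum_{i\ge1}i^{-2}<\frac12$, so this point lies in $\mathcal B$. It satisfies the first $K$ constraints defining $\mathcal C(q)$ with equality. By (6), it has cost $1/2$ under every action. Hence $L(q,y)\le1/2$ for all $q,y\in\triangle_T$. ∎

The learner is deterministic, so we may select the costs round by round. Each of the following choices gives one term of $\rho$.

**Case 1 (unknown direction).** Take $N=B$ and $\delta=B^{-1/2}$. Choose $c_t$ orthogonal to $w_t$ and to all earlier $c_s$, and put $u_k=B^{-1/2}\sum_{t\in W_k}c_t$. Then (6) holds. By (5) and Claim 3.2, the excess over $\Phi(Y_T)$ is at least
$$K\sqrt B/16=\Theta(T^{(1+a)/2}).$$

**Case 2 (unexplored direction).** Take $N=\min\{B,\lfloor1/(16\epsilon)\rfloor\}=\Theta(T^a)$ and $\delta=1$. Choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $w_1,\dots,w_{t_k}$, and put $c_t=u_k$ on $W_k$. Again (6) holds. We claim that
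$$u_k^\top w_t\le2\epsilon(t-t_k)\qquad(t\in W_k).\tag{7}$$

Suppose $t$ is the first round of $W_k$ in which (7) fails. Choose $\beta$ with
$$2\epsilon(t-1-t_k)<\beta<u_k^\top w_t-2\epsilon .$$
For every action, replace the last constraint by $(\beta-u_k^\top w)/2$. Since $0<\beta<1$, this is again a smooth game: the points in Claim 3.2 are feasible once we set $w=0$. The new constraint is strictly positive at $x_1,\dots,x_{t-1}$, so the oracle does not reveal it before round $t$. The learner therefore plays the same $x_t$ and has $\nu_t>\epsilon$, a contradiction.

Thus $u_k^\top w_t\le1/8$ on $W_k$. By (5) and Claim 3.2, the excess is at least $KN/32=\Theta(T^{2a})$. ∎

## 4 Two-Player Games with Shared Resources

### 4.1 Exact Criterion

A game has *shared resources* if the set $\{(x,q)\in\mathcal X\times\triangle_d:g(x,q)\ge0\}$ is convex, as in Rosen (1965). This includes the constraint $C_xx+C_yy\le1$ used by Kolev et al. In such a game, $L(\cdot,y)$ is convex on $\triangle_d$. Define the *coupling gap*
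$$\Gamma=\sup_{p,p'\in\triangle_d}\big[L(p,p)-L(p',p)\big]\in[0,1].$$
It is zero exactly when no change in the opponent's resource use would allow a better response to any $p$.

**Theorem 4.1 (Shared Resources).** For games with shared resources:

- **(criterion)** $\ \kappa=0$ if and only if $\Gamma=0$;
- **(lower bound)** $\ \kappa\ge\Gamma^3/2000$;
- **(sharpness)** for every $\Gamma\in(0,1/8]$, some game with that gap has $\kappa\le16\Gamma^3$.

### 4.2 Proof of Theorem 4.1

Sharpness is proved in Appendix B. The other two statements follow from the arguments below.

**Zero gap.** Suppose $\Gamma=0$ and put $\mathcal K=\bigcup_{p\in\triangle_d}\mathcal C(p)$. Then $\Phi_0(Y)=\inf_{x\in\mathcal K}f(x,Y)$, which is Lipschitz. Fix a schedule $\gamma$ and an interior time $s$ at which $\gamma$ and $\Phi_0\circ\gamma$ are differentiable. Let $x\in\mathcal C(\gamma(s))$ attain $\Phi_0(\gamma(s))$. The function $f(x,\gamma(\cdot))-\Phi_0(\gamma(\cdot))$ is nonnegative and vanishes at $s$, so
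$$L(\gamma(s),\dot\gamma(s))\le f(x,\dot\gamma(s))=(\Phi_0\circ\gamma)'(s).$$
Integration gives $\Phi\le\Phi_0$, and hence $\kappa=0$.

**Positive gap.** Fix $p,p'$ with $G=L(p,p)-L(p',p)>0$. It suffices to prove $\kappa\ge G^3/2000$, and we may assume $\kappa\le G/4$. Let $x'\in\mathcal C(p')$ attain $L(p',p)$, and put
$$p_r=(1-r)p+rp',\qquad H(u,w)=L(p_u,p_w)-f(x',p_w),\qquad h(r)=H(r,r).$$
Then $|H|\le1$, $H(1,w)\le0$ and $h(0)=G$. The function $H$ is convex in $u$ and 2-Lipschitz in $w$.

Consider a schedule for $p_r$ with running average $p_{u(s)}$ and velocity $p_{w(s)}$. Since $f(x',\cdot)$ is linear, the definition of $\kappa$ gives
$$\int_0^1H(u(s),w(s))\,ds\le h(r)+\kappa.\tag{8}$$

*Step 1: first differences.* For $0\le r<r'\le1$, play $p_r$ for time $1-\mu$ and then $p'$ for time $\mu=(r'-r)/(1-r)$. By (8) and $|H|\le1$,
$$h(r')\ge h(r)-\kappa-\frac{2(r'-r)}{1-r}.\tag{9}$$
Taking $r=0$ shows that $h\ge G/2$ on $[0,G/8]$. In the other direction, convexity gives, for $\theta\in[0,1]$,
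$$h(\theta)\le(1-\theta)H(0,\theta)\le h(0)+2\theta.\tag{10}$$

*Step 2: second differences.* Put $N=\lceil24/G\rceil+1\le26/G$ and $\theta=G/(8N)$. Let $r\in\{\theta,2\theta,\dots,(N-1)\theta\}$. Play $p_{r-\theta}$ for time $1/2$ and then $p_{r+\theta}$ for time $1/2$.

In the second half we have $u\le r$, so $r+\theta=(1-\mu)u+\mu$ for some $\mu\in[\theta,1)$. Convexity and $H(1,\cdot)\le0$ give
$$H(u,r+\theta)\ge\frac{h(r+\theta)}{1-\mu}\ge h(r+\theta)+\frac{\theta G}2 .$$
Thus (8) yields
$$2\kappa\ge h(r-\theta)-2h(r)+h(r+\theta)+\theta G/2 .$$

*Step 3: summation.* Sum over the $N-1$ values of $r$. The second differences telescope, and (9) and (10) bound the two boundary terms:
$$2(N-1)\kappa\ge(-\kappa-4\theta)-2\theta+(N-1)\theta G/2\ge-\kappa+6\theta .$$
Therefore $\kappa\ge3\theta/N=3G/(8N^2)\ge G^3/2000$. ∎

### 4.3 Random Games

Kolev et al. experiment with costs $x^\top Ay$ on $\triangle_n\times\triangle_n$ and constraints $C_xx+C_yy\le1$. We take all entries independent, standard Gaussian in $A$ and uniform on $[0,1]$ in $C_x,C_y\in\mathbb R^{m\times n}$.

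**Corollary 4.2.** Fix $m\ge1$. With probability tending to one as $n\to\infty$, there are two opponent actions whose mixtures have non-empty feasible sets and force linear regret on every asymptotically feasible learner.

*Proof.* Fix $k$. For $j\le k$, let $i_j$ index the almost surely unique smallest entry in column $j$ of $A$. These indices are distinct with probability tending to one. Given distinct indices, the events $(C_x)_{1,i_j}+(C_y)_{1,j}>1$ are independent and have probability $1/2$. So one of them occurs with probability $1-2^{-k}$. Fix such a $j$.

Let $M<1$ be the largest entry in columns $i_1,\dots,i_k$ of $C_x$ and columns $1,\dots,k$ of $C_y$. With probability tending to one, some column $i'$ of $C_x$ and some column $j'$ of $C_y$ have all entries below $1-M$. Then
$$e_{i'}\in\mathcal C(e_j),\qquad e_{i_j}\in\mathcal C(e_{j'})\setminus\mathcal C(e_j).$$
By convexity, all mixtures of $j$ and $j'$ have non-empty feasible sets. Uniqueness of $i_j$ gives $L(e_j,e_j)>L(e_{j'},e_j)$. Rescale the costs and apply Theorem 4.1 and Corollary 2.2 to these two actions. Finally, let $k\to\infty$. ∎

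The experiments of Kolev et al. use one particular opponent, a noisy best responder, so the corollary does not contradict them. It shows that no asymptotically feasible algorithm extends their sublinear regret to arbitrary opponents.

## 5 Broader Impact

This work is theoretical. Its practical use is a test that can be run before deployment. For a pair $p,p'$, two convex programs decide whether $L(p',p)<L(p,p)$, and this inequality rules out a worst-case no-regret guarantee in a game with shared resources.

## 6 Conclusion

Without polyhedral containment, the limit of learning under time-averaged constraints is the benchmark $\Phi$. With shared resources, it agrees with the best value in hindsight only when the coupling gap is zero. Velocity projection, after retuning, attains $\Phi$ at the best dimension-free rates available to a deterministic oracle learner.

Two questions remain open. Algorithm 1 uses derivatives of $\Phi$, and we do not know how to match its rates efficiently. The lower bound of Theorem 3.1 uses a dimension that grows with $T$, so better oracle rates may be possible in fixed dimension.

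## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
- J. Calder. Directed last passage percolation with discontinuous weights. *J. Stat. Phys.*, 2015.
- M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS, 2022.
- J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games III*, 1957.
- S. Hutchinson, M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. ICML, 2025.
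- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- P. Kolev, G. Martius, M. Muehlebach. Online learning under adversarial nonlinear constraints. NeurIPS, 2023. arXiv:2306.03655.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. ICML, 2019.
- S. Mannor, V. Perchet, G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. COLT, 2014. arXiv:1402.2043.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- M. Muehlebach, M. Jordan. On constraints in first-order optimization: a view from non-smooth dynamical systems. *JMLR*, 2022.
- M. Neely, H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
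- J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.
- D. Sarkar, A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
- A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proof of the Upper Bounds in Theorem 3.1

The feasibility induction follows Kolev et al. (2023), and the one-step cost inequality follows Zinkevich (2003).

Let $u\in\mathcal B$ satisfy $\hat g_t(u)\ge0$. Such a point exists by Assumption 1.1. For $i\in I_t$, concavity gives $\nabla g_{t,i}(x_t)^\top(u-x_t)\ge-\hat g_{t,i}(x_t)\ge0$. Hence $V_t$ contains both $u-x_t$ and $(u-x_t)/\eta_t$.

Projections are nonexpansive. The first point therefore gives $\|v_t\|\le\|u-x_t\|+1\le3$. The second gives $\|x_{t+1}-u\|\le\|x_t-\eta_t\nabla f_t(x_t)-u\|$, and so
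$$f_t(x_t)-f_t(u)\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2.\tag{11}$$

**Feasibility.** Since $a\le b\le1/2$, we have
$$\hat g_{t+1,i}\ge\hat g_{t,i}-3/t\ge\hat g_{t,i}-3\eta_t^2,\qquad\eta_{t+1}\ge\eta_t-\eta_t^2/2 .$$
We prove $\hat g_{t,i}(x_t)\ge-15\eta_t$ by induction. The case $t=1$ is immediate.

*Case 1.* If $i\in I_t$, smoothness and $v_t\in V_t$ give
$$\hat g_{t+1,i}(x_{t+1})\ge(1-\eta_t)\hat g_{t,i}(x_t)-\tfrac92\eta_t^2-3\eta_t^2\ge-15\big(\eta_t-\eta_t^2/2\big)\ge-15\eta_{t+1}.$$

*Case 2.* If $i\notin I_t$, the Lipschitz bound gives
$$\hat g_{t+1,i}(x_{t+1})\ge-3\eta_t-3\eta_t^2\ge-6\eta_t\ge-15\eta_{t+1}.$$

Thus $\nu_t\le2t^{-a}+15t^{-b}\le17t^{-a}$.

**Cost.** Split the rounds into consecutive blocks. A block starting at $s$ has length $\lceil s^{1-a}\rceil$, except that the last block is cut at $T$. Each complete block lies in $[s,2s]$ and so contributes at least $1/2$ to the sum $\sum_{t\le T}t^{a-1}\le T^a/a$. There are therefore at most $3T^a/a$ blocks.

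Fix a block $[s,e]$ and $r\in[0,1]$. Put $\Delta=Y_e-Y_{s-1}$ and $Z=Y_{s-1}+r\Delta$. For $t\in[s,e]$, both $Y_t$ and $Z$ lie coordinatewise between $Y_{s-1}$ and $Y_e$, so $|Y_t-Z|\le|\Delta|\le2t^{1-a}$. Every $u\in\mathcal C(Z)$ thus satisfies $\hat g_t(u)\ge0$ throughout the block.

Sum (11) for the $u$ that attains $L(Z,\Delta)$. As $\eta_t$ decreases and $\|x_t-u\|\le2$, we obtain
$$\sum_{t=s}^ef_t(x_t)\le L(Y_{s-1}+r\Delta,\Delta)+\frac2{\eta_T}+\frac12\sum_{t=s}^e\eta_t .$$
After integration over $r$, inequality (2) bounds the first term by $\Phi(Y_e)-\Phi(Y_{s-1})$. Summing over the blocks gives
$$\sum_{t\le T}f_t(x_t)\le\Phi(Y_T)+\frac6aT^{a+b}+T^{1-b}.$$
The result follows because $a+b=\rho$ and $1-b\le\rho$. ∎

## B Remaining Proofs

### B.1 Proof of Proposition 2.6

Let $\mathcal X=[-1,1]$ and label the two actions $\sigma=\pm1$. Put
$$f^\sigma(x)=\frac{1-\sigma x}2,\qquad g^\sigma(x)=\frac\sigma2\,(x-1,\ x+1).$$
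With $S=Y_+-Y_-$, we have $\mathcal C(Y)=\{\operatorname{sign}S\}$ for $S\ne0$, and $\mathcal C(Y)=\mathcal X$ otherwise. Along a schedule, $\dot S=0$ almost everywhere on $\{S=0\}$. The integrand in (1) is therefore $\frac12\big(1-\frac d{ds}|S|\big)$ almost everywhere. Hence $\Phi=\Phi_0=(|Y|-|S|)/2$ and $\kappa=0$. Independent uniform signs give expected regret $\mathbb E|S_T|/2=\Omega(\sqrt T)$.

Now suppose the learner guarantees $\nu_t\le\epsilon_t$, and put $M=\lceil4\max_{t\le T}t\epsilon_t\rceil+2$. The opponent plays uniform signs, except that it steps towards zero whenever $|S_{t-1}|=M$. Let $R$ be the number of these reflections. Then
$$M^2\ge\mathbb E S_T^2=T-2M\,\mathbb ER .$$
At a reflection, feasibility gives $1-x_t\operatorname{sign}S_t\le2t\epsilon_t/(M-1)\le1/2$, so the cost is at least $3/4$. Every other round has expected cost $1/2$. Since $\Phi_0(Y_T)\le T/2$, the expected regret is at least $(T-M^2)/(8M)$. If $\epsilon_t=o(1/\sqrt t)$, then $M=o(\sqrt T)$ and this bound is $\omega(\sqrt T)$. ∎

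### B.2 Proof of Proposition 2.7

Let $Y$ be regular with full support, and put $x=\xi(Y)$. Since $\Phi=\Phi_0$ is homogeneous, Euler's identity gives
$$f(x,Y)\le\nabla\Phi_0(Y)^\top Y=\Phi_0(Y)\le f(x,Y).$$
Hence $x$ attains $\Phi_0(Y)$, and $f^j(x)=\partial_j\Phi_0(Y)$ for all $j$.

Suppose both alternatives fail. Then $f(x',Y)<f(x,Y)$ for some $x'\in\mathcal X$, and $g(x,y)>0$ for some $y\in\{\pm e_1,\dots,\pm e_d\}$. Fix $0<c<g(x,y)/|Y|$. By concavity, $x+cs(x'-x)\in\mathcal C(Y+sy)$ for all small $s>0$. Bounding $\Phi_0(Y+sy)$ by the cost of this point and letting $s\downarrow0$ gives
$$\nabla\Phi_0(Y)^\top y\le f(x,y)+c\,\big[f(x',Y)-f(x,Y)\big]<f(x,y),$$
a contradiction. ∎

### B.3 Sharpness in Theorem 4.1

Identify $\triangle_2$ with $[0,1]$ and fix $\delta\in(0,1]$. For decisions $(x,u)\in[0,1]^2$, use the shared constraint $y-u\ge0$ and the convex cost
$$\frac{\delta x^2}{1+u}+(y-\delta)x\ \in[-1,1].$$
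We compute with this cost and normalize at the end. For running average $q$ and action $y$, a minimizer is $u=q$, $x=(1+q)(\delta-y)_+/(2\delta)$. Thus
$$L(q,y)=-\frac{(1+q)(\delta-y)_+^2}{4\delta},$$
and the coupling gap is $\delta/4$.

Put $\phi(q)=L(q,q)$, which is continuously differentiable. Along a schedule with running average $q(s)$ and velocity $y(s)$, we have $\frac d{ds}[s\phi(q)]=\phi(q)+\phi'(q)(y-q)$. Consequently $\kappa\le\sup_{q,y}D(q,y)$, where
$$D(q,y)=L(q,y)-\phi(q)-\phi'(q)(y-q).$$

If $q\ge\delta$, then $D=L\le0$. Otherwise put $r=\delta-q$ and $w=y-q$, so that
$$4\delta D=r^2w-(1+q)\big[(r-w)_+^2-r^2+2rw\big].$$
For $w\le r$, the bracket equals $w^2$, and $4\delta D\le r^2w-w^2\le\delta^4/4$. For $w>r$, the bracket is at least $rw\ge r^2w$, and $D\le0$. Hence $\kappa\le\delta^3/16$.

Replacing the cost $f$ by $(1+f)/2$ meets Assumption 1.1 and halves both quantities. This gives $\Gamma=\delta/8$ and $\kappa\le\delta^3/32=16\Gamma^3$. ∎
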